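# THE PRICE OF IGNORING THE DITHER: RATE LIMITS FOR STATICALLY CODED LATTICE QUANTIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subtractive dither makes the error of a lattice quantizer independent of its input. Classical theory lets the entropy coder see the dither, and a Gaussian source then needs $\frac12\log_2(s+1)$ bits per coordinate at signal-to-noise ratio $s$. The KV-cache quantizer HybridQuant-G instead codes the lattice point with a static model. We bound the cost of this choice over all dimensions, lattices, rounding cells and dither laws with finite second moments. For an i.i.d. Gaussian source and $s\ge1+\sqrt5$, the optimal rate is exactly $\frac12\log_2(s+2)$. If the model sees $\beta$ bits per coordinate of the dither, it is $\frac12\log_2(s+1+4^{-\beta})$. As $s\to0$ the law changes. The optimal static rate has order $\sqrt{s\log(1/s)}$, up to a factor $\log\log(1/s)$ in the lower bound, whereas a coder that sees the dither needs only order $s$. The upper bound uses lattices of dimension about $\log(1/s)$, while lattices approaching the optimal second moment need at least half a bit. The converses rest on an entropy power inequality for the lattice point, which also holds for non-Gaussian sources.

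## 1 INTRODUCTION

A dithered lattice quantizer adds a shared random vector $U$ to its input $X$, rounds the sum to a lattice point $L$, and reconstructs $L-U$. HybridQuant-G (Anonymous, 2027) applies this to keys and values with the $E_8$ lattice, and stores $L$ with tables built once for a Gaussian source. The tables do not depend on $U$, so the rate is governed by $H(L)$ instead of $H(L\mid U)$. Its authors list the difference as a limitation and leave its size open. We ask how far any quantizer of this kind can be improved.

**The question.** For a fixed lattice the difference disappears at high resolution. A designer, however, works at a fixed rate and may change the lattice, its dimension, the rounding rule and the law of the dither. The classical converse bounds $H(L\mid U)$ only. It leaves open whether some choice makes the static model free.

**Three summands, two degrees of freedom.** Write $L=X+U-Z$, where $Z$ is the rounding residual. If the summands were independent, the entropy power inequality would charge one unit of noise for $Z$ and another for $U$. But $Z$ is a function of $(X,U)$, and the sum is discrete. We show that the dependence can be controlled through one number, the correlation of $U$ and $Z$ after each is transported to a Gaussian. A designer can raise this correlation only by using a worse cell. Above 1.2 bits, that trade never pays.

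**A different law at low rate.** At low rate the trade does pay. The best cells are very sensitive to small shifts of the input, and a static code pays for every resulting change of $L$.

**Contributions.**

- **An entropy power inequality for $L$** (Theorem 4.1), valid in every dimension and at every rate.
- **The exact Gaussian rate** for $s\ge1+\sqrt5$, with any amount of information about the dither (Theorem 4.2).
- **The low-rate regime:** a half-bit floor for asymptotically optimal cells (Theorem 4.3), and the optimal order up to an iterated logarithm (Theorem 4.4).

Table 1: Claims and scope. All are proved for the schemes of Section 3.

| Claim | Evidence | Scope |
|---|---|---|
| Entropy power inequality for $L$ | Appendix B | source with finite entropy and variance |
| Exact optimal rate | Appendix C | Gaussian source, $s\ge1+\sqrt5$ |
| Half-bit floor | Appendix C | Gaussian source, static model, asymptotically optimal cells |
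| Order $\sqrt{s\log(1/s)}$ | Appendix D | Gaussian source, static model, small $s$, gap $\log\log(1/s)$ |

## 2 RELATED WORK

**Dithered quantization.** Ziv (1985) and Zamir & Feder (1992) analyze the coder that conditions on the dither. Its rate is the mutual information of an additive-noise channel. Zamir & Feder (1996) show that the noise of optimal lattices approaches a Gaussian in normalized divergence, which gives the limit $\frac12\log(s+1)$. HyperQuant (Domb et al., 2026) and HybridQuant-G apply dithered lattices to language models. Ben Basat et al. (2026) optimize unbiased scalar rounding under an entropy constraint.

**Unconditional entropy.** A standard high-resolution approximation treats the entropy of a quantizer output as a Riemann sum for a differential entropy; see Magland (2026). It suggests the value $\frac12\log(s+2)$, but gives no bound that is uniform over lattices, and Theorem 4.4 shows that the value is wrong for small $s$. We know of no earlier converse that separates $H(L)$ from $H(L\mid U)$ over all lattices and dithers.

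**Transport.** Our proof of Theorem 4.1 adapts the transport proofs of Young's inequality by Barthe (1998) and of the entropy power inequality by Rioul (2017). Johnson (2004) treats dependent summands under conditions on Fisher information. Lemma C.1 combines the inequality of Talagrand (1996) with the standard bound on divergence after Gaussian smoothing (Bobkov et al., 2001).

**Stable rounding.** Kindler et al. (2008) and Naor & Regev (2023) construct tilings with small surface area, for which a small shift rarely changes the rounded value. Our low-rate construction uses the same principle, but must also pay to describe each change. Our low-rate converse accumulates a gain from intermediate points over many scales, in the spirit of the midpoint arguments for metric embeddings (Newman & Rabinovich, 2003).

## 3 SETTING AND METHOD

Logarithms are natural and rates are in nats unless bits are named. The entropy power of $Y\in\mathbb R^n$ is $N(Y)=e^{2h(Y)/n}/(2\pi e)$. The source $X\in\mathbb R^n$ has a density, finite entropy and a finite second moment. A *scheme* has three parts.

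**Lattice and cell.** $\Lambda\subset\mathbb R^n$ is a lattice of covolume $V$, and $\mathcal C$ is a Borel fundamental cell with finite second moment. Every $y$ is uniquely $Q(y)+r(y)$ with $Q(y)\in\Lambda$ and $r(y)\in\mathcal C$. The cell need not be the Voronoi cell, or even convex.

**Dither.** $U$ has a finite second moment, and $U\bmod\Lambda$ is uniform on $\mathbb R^n/\Lambda$.

**Context.** A finite-valued variable $W$ with $H(W)\le n\beta$ selects the probability model. The pair $(U,W)$ is independent of $X$. A *static* scheme has $\beta=0$.

Put $L=Q(X+U)$ and $Z=r(X+U)$, so that the reconstruction is $L-U=X-Z$. The residual $Z$ is uniform on $\mathcal C$ and independent of $X$ (Zamir & Feder, 1992). Define
$$R=\frac{H(L\mid W)}n,\qquad D=\frac{\mathbb E\|Z\|^2}n,\qquad N_\Lambda=\frac{V^{2/n}}{2\pi e},\qquad\gamma=\frac12\log\frac D{N_\Lambda}\ge0 .$$
Any prefix code for $L$ selected by $W$ has expected length at least $nR$. The quantity $e^{2\gamma}$ is $2\pi e$ times the normalized second moment of the cell.

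For $X\sim\mathcal N(0,\sigma^2I_n)$ the signal-to-noise ratio (SNR) is $\sigma^2/D$. Let $R^*(s,\beta)$ be the infimum of $R$ over all schemes, in all dimensions, with this source and SNR at least $s$.

**One correlation.** Let $X^*$ and $Z^*$ be the images of $X$ and $Z$ under their optimal transport maps to $\mathcal N(0,I_n)$. Define $U^*$ in the same way from the law of $U$ given $W$. Then $X^*$ is independent of $U^*$, and also of $Z^*$. The remaining pair enters the proofs through
$$\rho=\tfrac1n\,\mathbb E\langle U^*,Z^*\rangle .$$

## 4 THEORY

We first give a limit for every scheme, then the exact Gaussian optimum, and then the behavior at low rate. Proofs are in Appendices B to D.

**Theorem 4.1 (Entropy power inequality for the lattice point).** *Every scheme satisfies*
$$\frac{N(X)}{N_\Lambda}\le\big(e^{2R}-1\big)\big(1-e^{-2R-2\beta}\big).$$
*In particular, a static scheme for a Gaussian source has SNR at most $e^{-2\gamma}(e^R-e^{-R})^2$.*

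The first factor alone is the classical bound for a coder that sees the whole dither. The second accounts for the part that it does not see.

**Theorem 4.2 (The exact Gaussian rate).** *For all $s>0$ and $\beta\ge0$,*
$$R^*(s,\beta)\le\tfrac12\log\big(s+1+e^{-2\beta}\big).$$
*Equality holds if $s\ge1+\sqrt{1+4e^{-\beta}}$, and hence for every $\beta$ if $s\ge1+\sqrt5$.*

**What this means for the design.** At $b\ge1.2$ bits per coordinate, the supremum of the SNR is $4^b-2$ for static schemes and $4^b-1$ with full conditioning. A static model therefore costs exactly one unit of SNR. Each bit per coordinate of dither shown to the model divides this loss by four.

**Theorem 4.3 (Optimal cells cannot go below half a bit).** *For a Gaussian source, every scheme with SNR $s>0$ satisfies*
$$e^{2R}\ge s+1+e^{-2\beta}-2\sqrt{2\gamma}\,\big(1+\sqrt{1+1/s}\big).$$
*Hence static schemes with fixed SNR $s$ and $\gamma\to0$ have $\liminf R\ge\frac12\log(s+2)$.*

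**Theorem 4.4 (The low-rate law).** *There are absolute constants $c,s_0>0$ such that for $0<s\le s_0$,*
$$c\,\frac{\sqrt{s\log(1/s)}}{\log\log(1/s)}\le R^*(s,0)\le12\sqrt{s\log(1/s)} .$$
*The upper bound is met with Voronoi cells and Voronoi dither in dimension $\lceil\log(1/s)\rceil$.*

Some threshold in Theorem 4.2 is therefore necessary. Full conditioning needs only about $s/2$ nats, so the ratio between the two optimal rates is unbounded as $s\to0$.

## 5 NUMERICAL CONSEQUENCES

For $E_8$, $e^{2\gamma}=2\pi e\cdot929/12960\approx1.2243$ (Conway & Sloane, 1999). Table 2 evaluates Theorems 4.1 and 4.2. Its conditioned rows use the classical formula $H(L\mid U)=h(X-Z)-\log V$, which is at most $n\gamma+\frac n2\log(s+1)$.

Table 2: Best SNR (linear scale) for a Gaussian source, with ideal entropy coding and no side information.

| Model | Lattice | 1 bit | 2 bits | 3 bits |
|---|---|---|---|---|
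| Static | $E_8$ | $\le1.84$ | $\le11.49$ | $\le50.66$ |
| Conditioned | $E_8$ | $\ge2.26$ | $\ge12.06$ | $\ge51.27$ |
| Static | supremum over all | $\le2.25$ | $14$ | $62$ |
| Conditioned | supremum over all | $3$ | $15$ | $63$ |

Ignoring the dither costs $E_8$ at least 0.2 dB at two bits and 0.9 dB at one bit. At one bit, conditioned $E_8$ beats every static scheme in every dimension.

Anonymous (2027, Appendix R.1) report a relative error of 0.090 for HybridQuant-G at two payload bits, which is an SNR of 11.1. Their inputs are uniform on a sphere in dimension 128, so the comparison is only indicative. That value is about 0.15 dB below our ceiling for $E_8$ and 1.0 dB below the static optimum.

## 6 LIMITATIONS AND CONCLUSION

**Limitations.** We do not determine $R^*$ exactly below the threshold of Theorem 4.2, and we do not claim that the threshold is sharp. The bounds of Theorem 4.4 differ by a factor of order $\log\log(1/s)$. The converses concern codes from which $L$ can be recovered given $W$. They do not cover nested-lattice codes that need the dither to identify $L$, or undithered quantizers. We make no claim about perplexity.

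**Conclusion.** For a Gaussian source above 1.2 bits, the best statically coded dithered lattice quantizers lose exactly one unit of SNR. No choice of lattice, cell or dither law recovers it. Showing the model two bits per coordinate of the dither recovers all but one sixteenth.

## A OVERVIEW OF THE APPENDIX

Appendix B bounds the rate in terms of $\rho$. Appendix C bounds $\rho$ in terms of $\gamma$, and Appendix D treats low rates. All lattice-valued variables below have finite second moments, and hence finite entropy. Convex functions may take the value $+\infty$, and $\nabla^2$ denotes the Alexandrov Hessian. We use four standard facts.

**(F1) Transport** (Brenier, 1991; McCann, 1997, Section 4). Let $Y\in\mathbb R^n$ have density $f$, finite entropy and a finite second moment. There is a convex $\varphi$, with $Y$ almost surely in the interior of its domain, such that $Y^*=\nabla\varphi(Y)$ is standard Gaussian. The coupling is optimal for squared distance, and remains so when $Y^*$ is rescaled by a positive constant. With $\phi$ the standard Gaussian density, $f(Y)=\phi(Y^*)\det\nabla^2\varphi(Y)$ almost surely. Consequently
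$$\tfrac1n\,\mathbb E\log\det\nabla^2\varphi(Y)=-\tfrac12\log N(Y).$$

**(F2) Change of variables** (McCann, 1997, Section 4). If $\Phi$ is convex and $g$ is a probability density, then $g(\nabla\Phi)\det\nabla^2\Phi$ has integral at most one over the interior of the domain of $\Phi$. Suppose that $\Phi$ is determined by a variable $\mathcal G$ and that $Y$ lies in this interior almost surely. Gibbs' inequality, applied given $\mathcal G$, yields
$$h(Y\mid\mathcal G)+\mathbb E\log\det\nabla^2\Phi(Y)\le-\mathbb E\log g(\nabla\Phi(Y)).\tag{1}$$

**(F3) Talagrand's inequality** (Talagrand, 1996). The squared Wasserstein-2 distance from a law $P$ to $\mathcal N(0,vI)$ is at most $2v\,\mathrm{KL}(P\,\|\,\mathcal N(0,vI))$. The squared norm of the mean of $P$ obeys the same bound.

**(F4) Determinants.** If random positive definite $n\times n$ matrices $P_i$ satisfy $\frac1n\mathbb E\log\det P_i=\log p_i$, then
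$$\tfrac1n\,\mathbb E\log\det\textstyle\sum_iP_i\ge\log\sum_ip_i .$$
This follows from Minkowski's determinant inequality and Jensen's inequality for the convex function $(t_i)\mapsto\log\sum_ie^{t_i}$. No independence is needed.

## B THE ENTROPY POWER INEQUALITY

Write $y=e^{2R}$, $k=e^{-\beta}$ and $S=N(X)/N_\Lambda$.

**Lemma B.1 (Rate in terms of the correlation).** *We have $|\rho|<1$, and for all $b,c>0$,*
$$y\ge\frac{(b+ck)^2}{b^2+c^2+2bc\rho}+\frac S{1-\rho^2}.\tag{2}$$

*Proof.* Rescale so that $N_\Lambda=1$. Put $x=\sqrt S$ and $u=e^{h(U\mid W)/n}/\sqrt{2\pi e}$. Since $U\bmod\Lambda$ is uniform, $U$ has a density bounded by $1/V$. Thus $h(U\mid W)\ge\log V-n\beta$, that is, $u\ge k$. Since $L$ is a function of $(X,U)$,
$$\tfrac1nh(X,U\mid L,W)=\log(2\pi e\,xu)-R.\tag{3}$$

Let $\varphi_X,\varphi_W,\varphi_Z$ be the potentials from (F1) for $X$, for $U$ given $W$, and for $Z$. For $a>0$, define a convex function on $\mathbb R^{2n}$, determined by $(L,W)$:
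$$\Phi(v_1,v_2)=a\varphi_X(v_1)+b\varphi_W(v_2)+c\varphi_Z(v_1+v_2-L).$$

*The Hessian.* Put $P_1=a\nabla^2\varphi_X(X)$, $P_2=b\nabla^2\varphi_W(U)$ and $P_3=c\nabla^2\varphi_Z(Z)$. These are almost surely positive definite, and
$$\det\nabla^2\Phi(X,U)=\det\begin{pmatrix}P_1+P_3&P_3\\P_3&P_2+P_3\end{pmatrix}=\det(P_1P_2P_3)\,\det\big(P_1^{-1}+P_2^{-1}+P_3^{-1}\big).$$
By (F1), the numbers $p_i$ of (F4) are $a/x$, $b/u$ and $c$. Applying (F4) to the inverses gives
$$\tfrac1n\,\mathbb E\log\det\nabla^2\Phi(X,U)\ge\log\Big(\frac{ab}{xu}+\frac{ac}x+\frac{bc}u\Big).\tag{4}$$

*The gradient.* We have $\nabla\Phi(X,U)=(aX^*+cZ^*,\ bU^*+cZ^*)$. The vector $X^*$ is uncorrelated with both $U^*$ and $Z^*$. The expected inner products of the two components, divided by $n$, therefore form the matrix
$$\Sigma=\begin{pmatrix}a^2+c^2&c^2+bc\rho\\c^2+bc\rho&p\end{pmatrix},\qquad p=b^2+c^2+2bc\rho .$$
Its determinant is $a^2p+b^2c^2(1-\rho^2)$.

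Apply (1) with $g$ the centered Gaussian density of covariance $(\Sigma+\varepsilon I_2)\otimes I_n$. The right side is at most $n\log(2\pi e)+\frac n2\log\det(\Sigma+\varepsilon I_2)$. Insert (3) and (4), use $u\ge k$, and let $\varepsilon\to0$:
$$y\,\big[a^2p+b^2c^2(1-\rho^2)\big]\ge\big[a(b+ck)+bcx\big]^2 .$$
Letting $a\to0$ shows that $|\rho|<1$, so $p>0$. The choice $a=bc(1-\rho^2)(b+ck)/(px)$ gives (2). □

Two special cases are used later. Taking $b=1$ and $c=k$, and using $A^2/(A+B)\ge A-B$ for $A+B>0$, gives
$$y\ge S+1+k^2-2k\rho.\tag{5}$$
For a static scheme, $b=c$ gives $y\ge2/(1+\rho)$, and hence
$$1-\rho\le2(1-e^{-2R})\le4R.\tag{6}$$

*Proof of Theorem 4.1.* If $\rho<k$, take $b=1-\rho k$ and $c=k-\rho$. The first term of (2) becomes $(1+k^2-2k\rho)/(1-\r^2)$ with $\r=\rho$. Therefore
$$S\le y(1-\rho^2)+2k\rho-1-k^2\le y+\frac{k^2}y-1-k^2=(y-1)\Big(1-\frac{k^2}y\Big).$$
If $\rho\ge k$, let $c\to0$ in (2). This gives $S\le(y-1)(1-\rho^2)\le(y-1)(1-k^2/y)$. For a Gaussian source, $S$ equals $e^{2\gamma}$ times the SNR. □

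## C THE EXACT GAUSSIAN RATE

Here $X\sim\mathcal N(0,\sigma^2I)$ and $s=\sigma^2/D$, so $S=se^{2\gamma}$. A bar denotes reduction modulo $\Lambda$. Direct computation gives $\mathrm{KL}(Z\,\|\,\mathcal N(0,DI))=n\gamma$. By (F1) and (F3),
$$\mathbb E\|Z-\sqrt D\,Z^*\|^2\le2nD\gamma.\tag{7}$$

### C.1 Good cells decorrelate the residual from the dither

**Lemma C.1 (A linear bound).** *If $s>2$, then $|\rho|\le4\gamma/(s-2)$.*

*Proof.* Write $X=X_1+X_2$ with independent $X_i\sim\mathcal N(0,\frac12\sigma^2I)$, independent of $(U,W)$. Let $\delta$ be the divergence of $\bar X_1$ from the uniform law on the torus.

Take $\xi\sim\mathcal N(0,(\frac12\sigma^2-D)I)$ independent of $Z$. Then $\sqrt DZ^*+\xi$ has the law of $X_1$, while $Z+\xi$ is uniform modulo $\Lambda$. Given $Z$, these two vectors are Gaussian with equal covariance. Convexity of divergence, data processing and (7) give
$$\delta\le\frac{\mathbb E\|Z-\sqrt DZ^*\|^2}{2(\frac12\sigma^2-D)}\le\frac{2n\gamma}{s-2}.$$

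Put $Y=\overline{U+X_1}$. Then $(U,W)\to Y\to Z$ is a Markov chain. Both $Y$ and $\bar Z=Y+\bar X_2$ are uniform, so $I(U,W;Y)=I(Y;Z)=\delta$.

For a standard Gaussian vector $A$, applying (F3) given $Y$ shows that $\mathbb E\|\mathbb E[A\mid Y]\|^2\le2I(A;Y)$. Use this for $U^*$ and $Z^*$. The Markov property and Cauchy–Schwarz give
$$n|\rho|=\big|\mathbb E\langle\mathbb E[U^*\mid Y],\,\mathbb E[Z^*\mid Y]\rangle\big|\le2\delta.\qquad\square$$

**Lemma C.2 (A bound at every SNR).** *For all $s>0$, $|\rho|\le\sqrt{2\gamma}\,(1+\sqrt{1+1/s})$.*

*Proof.* Put $B=Z+X/s$ and $\hat X=X-Z$. Replacing $Z$ by an independent $\mathcal N(0,DI)$ vector would make $B$ and $\hat X$ independent, with $B\sim\mathcal N(0,D(1+1/s)I)$. The true law of $(B,\hat X)$ has divergence $n\gamma$ from that model. The chain rule and (F3) give
$$\mathbb E\|\mathbb E[B\mid\hat X]\|^2\le2n\gamma D(1+1/s).$$
Since $\hat X=L-U$, the variable $\bar U$ is a function of $\hat X$. Also $\mathbb E[X\mid\bar U]=0$. Hence $\mathbb E[Z\mid\bar U]=\mathbb E[B\mid\bar U]$ obeys the same bound. With (7),
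$$\big(\mathbb E\|\mathbb E[Z^*\mid\bar U]\|^2\big)^{1/2}\le\sqrt{2n\gamma}\,\big(1+\sqrt{1+1/s}\big).$$
Finally, $Z$ is independent of $(U,W)$ given $\bar U$, so $n\rho=\mathbb E\langle U^*,\mathbb E[Z^*\mid\bar U]\rangle$. Apply Cauchy–Schwarz. □

*Proof of Theorem 4.3.* Insert Lemma C.2 into (5), and use $S\ge s$ and $k\le1$. □

*Proof of the converse in Theorem 4.2.* By (5), Lemma C.1 and $S\ge s(1+2\gamma)$,
$$e^{2R}\ge s+1+k^2+2\gamma\Big(s-\frac{4k}{s-2}\Big).$$
The bracket is nonnegative when $s\ge1+\sqrt{1+4k}$. A scheme with larger SNR meets the same condition and obeys a stronger bound. □

### C.2 A matching construction

*Proof of the upper bound in Theorem 4.2.* Take a lattice with its Voronoi cell, scaled so that $D=\sigma^2/s$. Let $U_0$ and $T$ be uniform on $\mathcal C$, with $X,U_0,T$ independent, and let $W$ be a function of $U_0$. For each fixed $t$, the vector $U_0+t$ is a valid dither. We average its rate over $t=T$.

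With $L=Q(X+U_0+T)$, the residual $Z$ is now independent of $(X,U_0)$, and $L-T=X+U_0-Z$. Since $-\mathcal C$ is a fundamental cell, the density of $L-T$ given $W$ equals $\mathbb P(L=\lambda\mid T=t,W)/V$ at the point $\lambda-t$. Thus
$$H(L\mid T,W)+\log V=h(X+U_0-Z\mid W)\le\tfrac n2\log\big(2\pi e(\sigma^2+D+D_W)\big),$$
where $D_W=\frac1n\mathbb E\|U_0-\mathbb E[U_0\mid W]\|^2$. Some fixed $t$ therefore gives
$$R\le\gamma+\tfrac12\log(s+1+D_W/D).$$

For $\beta=0$, take $W$ constant, so that $D_W=D$. For $\beta>0$, first replace the lattice by an orthogonal sum of many copies, which preserves $\gamma$ and $D$. Then $U_0$ consists of i.i.d. blocks. The source coding theorem and the Gaussian upper bound on the distortion–rate function (Berger, 1971) give, for any $\varepsilon>0$, a $W$ with at most $e^{n\beta}$ values and $D_W\le(e^{-2\beta}+\varepsilon)D$.

Finally, there are lattices whose Voronoi cells have arbitrarily small $\gamma$ (Poltyrev's theorem, in Zamir & Feder, 1996). □

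## D THE LOW-RATE LAW

### D.1 The construction

*Proof of the upper bound in Theorem 4.4.* Let $s\le1/e$ and $n=\lceil\log(1/s)\rceil$. In every dimension there is a lattice whose covering radius is at most three times its packing radius $a$ (Rogers, 1950). Scale it so that $9a^2=n\sigma^2/s$. Its Voronoi cell has $D\le\sigma^2/s$. Let $U$ be uniform on this cell.

Decomposing the cell into cones over its facets shows that its surface area is at most $nV/a$. Let $J$ count the facets of the tiling crossed by the segment from $U$ to $U+X$. Almost surely the segment meets no face of lower dimension. Summing over the facets $F$ of one cell, with outer unit normals $\nu_F$,
$$\mathbb EJ=\frac1V\sum_F\operatorname{area}(F)\,\mathbb E\langle X,\nu_F\rangle_+\le\frac{n\sigma}{a\sqrt{2\pi}}\le\mu:=2\sqrt{ns}.$$

The point $L$ is determined by the sequence of facets crossed, and a Voronoi cell has fewer than $2^{n+1}$ facets. Among laws on the nonnegative integers with a given mean, the geometric law has the largest entropy. Therefore
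$$H(L)\le\mu\big[1+\log(1+1/\mu)+(n+1)\log2\big]\le4n\mu,$$
since $\log(1+1/\mu)\le\log(1/s)\le n$. Hence $R\le8\sqrt{ns}\le12\sqrt{s\log(1/s)}$. □

### D.2 The entropy of an increment

Fix a lattice and cell, scaled so that $N_\Lambda=1$. Let $Y$ be uniform on $\mathcal C$ and let $\xi$ be an independent standard Gaussian vector. Define
$$\Psi(t)=\tfrac1nH\big(Q(Y+t\xi)-Q(Y)\big).$$
The increment depends on $Y$ only through $\bar Y$. Its law is therefore unchanged if $Y$ is replaced by any vector whose reduction is uniform and independent of $\xi$. Cutting a segment into $d$ equal parts, and applying Theorem 4.1 with dither $Y$, give respectively
$$\Psi(dt)\le d\,\Psi(t)\quad(d=1,2,\dots),\qquad\Psi(t)\ge\operatorname{arsinh}(t/2)\ge t/3\quad(t\le1).\tag{8}$$

Let $A(z)=\nabla\varphi_Z(r(z))$, a periodic function, and put
$$\eta(v)=1-\tfrac1n\mathbb E\langle A(Y),A(Y+\sqrt v\,\xi)\rangle .$$
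Fourier expansion on the torus gives $\eta(v)=\sum_w\alpha_w(1-e^{-2\pi^2v\|w\|^2})$, where $w$ ranges over the dual lattice and $\alpha_w\ge0$. So $\eta$ is concave and $\eta(0)=0$. By (6),
$$\eta(t^2)\le4\Psi(t).\tag{9}$$

The next lemma measures the information in the intermediate points of a segment.

**Lemma D.1 (Gain from intermediate points).** *For $t>0$ and integers $m\ge21$,*
$$(m+2)\Psi(t)\ge\Psi(mt)+\frac12\log\Big(1+\frac{mt^2}{24\,\Psi(t)\log m}\Big).$$

*Proof.* Let $T\sim\mathcal N(0,t^2I)$ be independent of $\mathcal F=(Y,\xi)$. For $0\le j\le m$ put $Y_j=Y+jt\xi$ and $L_j=Q(Y_j+T)$. Define
$$F=\tfrac1nH(L_1,\dots,L_m\mid\mathcal F).$$

*Step 1: the chain rule.* Let $\Delta=(L_j-L_{j-1})_{j=1}^m$. Each entry has entropy $n\Psi(t)$, and their sum has entropy $n\Psi(mt)$. Also $H(L_j\mid\mathcal F)\le H(L_j-Q(Y_j))=n\Psi(t)$. Hence
$$mn\Psi(t)-n\Psi(mt)\ge H(\Delta\mid L_m-L_0)\ge H(\Delta\mid L_0,L_m,\mathcal F)\ge nF-2n\Psi(t).$$
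It remains to bound $F$ from below.

*Step 2: a second moment.* Let $B_j=A(Y_j+T)-A(Y_j)$ and $B=\sum_{j=1}^mB_j$. Each of $A(Y_j+T)$ and $A(Y_j)$ is independent of $T$, so $\mathbb E\langle T,B\rangle=0$. With $d=|i-j|$,
$$\tfrac1n\mathbb E\langle B_i,B_j\rangle=2\big[\eta((d^2+1)t^2)-\eta(d^2t^2)\big].$$
For $d=0$ this is at most $8\Psi(t)$ by (9). For $d\ge1$, concavity bounds it by $2\eta(d^2t^2)/d^2$, which is at most $8\Psi(t)/d$ by (8) and (9). Summing over $i$ and $j$,
$$\tfrac1n\mathbb E\|B\|^2\le8m\Psi(t)(3+2\log m)\le v:=24\,m\Psi(t)\log m .$$

*Step 3: transport.* Let $\mathcal G=(\mathcal F,L_1,\dots,L_m)$. For $c>0$, this variable determines the convex function
$$\Phi(z)=\tfrac12\|z\|^2+c\sum_{j=1}^m\big[\varphi_Z(Y_j+z-L_j)-\langle A(Y_j),z\rangle\big].$$
Its gradient at $T$ is $T+cB$. Each $Y_j+T-L_j$ is uniform on $\mathcal C$, so (F1) and (F4) give
$$\tfrac1n\mathbb E\log\det\nabla^2\Phi(T)\ge\log(1+cm).$$
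Moreover $h(T\mid\mathcal G)=h(T)-nF$. Apply (1) with $g$ the density of $\mathcal N(0,(t^2+c^2v)I)$:
$$\log t-F+\log(1+cm)\le\tfrac12\log(t^2+c^2v).$$
The choice $c=mt^2/v$ gives $F\ge\frac12\log(1+m^2t^2/v)$, as required. □

**Proposition D.2 (Summing over scales).** *There are absolute constants $c_1,t_0>0$ such that for $0<t\le t_0$,*
$$\Psi(t)\ge c_1f(t),\qquad f(t)=\frac{t\sqrt{\log(1/t)}}{\log\log(1/t)} .$$

*Proof.* Let $\ell=\log(1/t)\ge21$, $m=\lceil\ell\rceil$ and $M=\lfloor\ell/\log m\rfloor$. Then $m^Mt\le1$. For $0\le i\le M$ put $K_i=\Psi(m^it)/(m^it)$, which is at least $1/3$ by (8).

For $i<M$, apply Lemma D.1 at $m^it$. The fraction inside the logarithm is $m^{i+1}t/(24K_i\log m)\le1$. Using $\log(1+x)\ge x/2$ on $[0,1]$ and dividing by $m^{i+1}t$ gives
$$qK_i\ge K_{i+1}+\frac1{96K_i\log m},\qquad q=1+\frac2m .$$
Since $M\le m/2$, we have $q^M\le e$, and therefore $K_i\le eK_0$. It follows that
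$$q^{-i}K_i-q^{-i-1}K_{i+1}\ge\frac1{96e^2K_0\log m}.$$
Summing over $i<M$ gives $K_0^2\ge M/(96e^2\log m)$. This is at least a constant times $\ell/\log^2\ell$. □

*Proof of the lower bound in Theorem 4.4.* Take any static scheme with SNR at least $s$, scaled so that $N_\Lambda=1$. Then $\sigma^2\ge sD\ge s$.

Quantize an independent copy $X'$ of the source with the same dither, giving $L'$. The reduction of $X+U$ is uniform and independent of $X'-X$, so
$$n\Psi(\sqrt2\sigma)=H(L'-L)\le2nR .$$
Decrease $t_0$ so that $f$ is increasing on $(0,t_0]$. If $\sqrt2\sigma\le t_0$, Proposition D.2 gives $2R\ge c_1f(\sqrt s)$, which has the claimed order. Otherwise Theorem 4.1 gives $2\sinh R\ge\sigma>t_0/\sqrt2$. In that case $R$ exceeds an absolute constant, which suffices for small $s$. □
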